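\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\err}{\mathit{err}_n}

\title{A Short Proof of the Convergence of D-SCORE\\ in Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The D-SCORE algorithm finds communities in a directed network by clustering truncated ratios of singular vectors. Wang, Liang and Ji (2020) bounded its number of errors under the directed degree-corrected block model (Directed-DCBM). First, we give a short proof of their theorem, with no additional assumption. It needs neither an eigengap estimate for the leading singular vector, nor the Davis--Kahan theorem, nor the matrix Bernstein inequality. The only results quoted are Weyl's inequality and the Perron--Frobenius theorem. Second, the same argument shows that, under the hypotheses of their theorem, their bound can be divided by $\log^2 n$. The variant D-SCORE$_q$ is covered as well.
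\end{abstract}

\section{Introduction}

Community detection asks for a partition of the $n$ nodes of a network into $K$ groups whose members connect in similar ways. In real networks the degrees vary widely inside each group. The degree-corrected block model (DCBM) of \citet{KN} accounts for this with one parameter per node. In a directed network, such as a citation network, each node needs two parameters, one for sending edges and one for receiving them. The resulting model is the Directed-DCBM.

Degree parameters rescale the rows of the matrices of leading singular vectors, so spectral methods normalize these rows before clustering. The SCORE algorithm of \citet{Jin} divides each row by its first entry, and D-SCORE \citep{JJ} is its directed version. The main theorem of \citet[Theorem~1]{WLJ} states that D-SCORE misclusters at most $CT_n^2\log(n)\,\err$ nodes with high probability. Here $T_n=\log n$ is the level at which the ratios are truncated, and $\err$ is an explicit function of the degree parameters. This paper gives a simpler proof of that theorem.

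\subsection{Contribution}

The original proof has five propositions and seven lemmas. It bounds the noise by the matrix Bernstein inequality, passes to the Gram matrices $AA^T$ and $A^TA$ of the adjacency matrix $A$, and bounds the population eigengaps. It then applies the Davis--Kahan theorem four times and carries the errors in the numerators and denominators through the ratios. The goal of these steps is a \emph{rate} at which the sample ratios approach the population ratios.

Our starting point is that this rate is not needed. The output of $k$-means can be compared with any matrix that has $K$ distinct rows, even a random one. We obtain such a matrix by projecting the sample singular vectors onto the span of the degree-weighted community indicators and taking ratios. The projection error is given by a one-line identity, \eqref{eq:residual}, which supplies the rate in the theorem. The $K$ projected centers then only have to lie within distance $1/4$ of the population centers. This is a qualitative statement about $K\times K$ matrices, and it follows by passing to a convergent subsequence. The one probabilistic input, a bound on the norm of the noise, is proved by a short count of walks.

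The proof also gives a better bound. The original theorem assumes that its exceptional set of nodes is smaller than every community. We prove the original bound without this hypothesis. With the hypothesis, we show that the factor $T_n^2=\log^2 n$ can be removed.

\subsection{Related Work}

The closest work is \citet{WLJ}, which contains the only earlier proof of the theorem known to us. Its undirected predecessor is \citet{Jin}, and a version for weighted bipartite networks appears in \citet{BiSCORE}. From the first two papers we take the description of the population singular vectors, the use of the Perron--Frobenius theorem, and the separation of the population ratios. The two cases in our proof of Proposition~\ref{prop:ratio} are a pointwise form of their distinction between well-behaved and ill-behaved nodes. Sharper rates for undirected SCORE, under other conditions, come from entrywise eigenvector analysis, which is considerably more delicate \citep{KJ,JW}. We do not claim that our rate is optimal.

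For spectral clustering with or without row normalization, the usual scheme combines noise concentration, subspace perturbation and an analysis of $k$-means \citep{RCY,LR,QW}. Our arguments about $k$-means are of the standard kind used there. That scheme locates only the leading subspace. It therefore does not by itself cover D-SCORE, which divides by one particular singular vector.

Three further ingredients have earlier sources. Approximating sample eigenvectors by combinations of weighted indicators, and using the coefficients as trial centers, is the method of \citet{PSZ} and \citet{MS} for graphs with clusters of small conductance. Identity \eqref{eq:residual} is the simplest case of the residual argument of \citet{Wedin}, in which the remaining population singular values are all zero. The walk count is a crude form of the trace method of \citet{FK}. Our contribution is to combine the projection with compactness, so that the leading singular vector needs no perturbation bound of its own, and to remove the factor $T_n^2$.

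\section{Network Models}

\subsection{Directed-DCBM}

The nodes $\cV=\{1,\dots,n\}$ form $K\ge2$ communities of sizes $n_1,\dots,n_K$, and $c_i$ is the community of node $i$. The parameters are a $K\times K$ matrix $B$ and two vectors $\theta,\delta\in\mathbb R^n$. The adjacency matrix $A$ has independent Bernoulli entries with means
\[
\Omega(i,j)=\theta(i)\,B(c_i,c_j)\,\delta(j),\qquad 1\le i,j\le n .
\]
As in \citet{WLJ}, $K$ and $B$ are fixed, while the labels, $\theta$ and $\delta$ may change with $n$.

\subsection{Notations}

We write $X_i$ for the $i$th \emph{row} of a matrix $X$, $\sigma_k(X)$ for its $k$th largest singular value, $\|X\|$ for its spectral norm and $\|X\|_F$ for its Frobenius norm. For vectors, $\|\cdot\|$ is the Euclidean norm. The vector $\theta^{(k)}$ equals $\theta$ on community $k$ and is zero elsewhere, and $\theta_{\min},\theta_{\max}$ are the extreme entries of $\theta$. The same notation applies to $\delta$. Put
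\[
Z=\max(\theta_{\max},\delta_{\max})\max(\|\theta\|_1,\|\delta\|_1),\qquad
\err=\frac{Z}{\min(\theta_{\min}^2,\delta_{\min}^2)\min(\|\theta\|^2,\|\delta\|^2)} .
\]
Throughout, $n$ is sufficiently large. Constants are nonrandom and independent of $n$, and the value of $C$ may change from line to line.

\subsection{Assumptions}

We work throughout under the two assumptions of \citet{WLJ}.

\begin{Assumption}\label{as:B}
The entries of $B$ lie in $[0,1]$, and both $BB^T$ and $B^TB$ are nonsingular and irreducible.
\end{Assumption}

\begin{Assumption}\label{as:deg}
The entries of $\theta$ and $\delta$ lie in $(0,1]$. For all $k,l$, the ratios $\|\theta^{(k)}\|/\|\theta^{(l)}\|$ and $\|\delta^{(k)}\|/\|\delta^{(l)}\|$ are bounded. Moreover,
\[
\frac{Z\log n}{\theta_{\min}\delta_{\min}\|\theta\|_1\|\delta\|_1}\to0 .
\]
\end{Assumption}

We record two consequences. Let $s=\|\theta\|\,\|\delta\|$. Since $\theta_{\min}\delta_{\min}\|\theta\|_1\|\delta\|_1\le s^2\le Z^2$,
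\begin{equation}\label{eq:eps}
\varepsilon_n:=\frac{\sqrt{Z\log n}}{s}\to0
\qquad\text{and}\qquad
\frac{\log n}{Z}\le\varepsilon_n^2\to0 .
\end{equation}
Next, let $\Theta$ and $\Delta$ be the $n\times K$ matrices with the orthonormal columns $\theta^{(k)}/\|\theta^{(k)}\|$ and $\delta^{(k)}/\|\delta^{(k)}\|$, respectively. The numbers $\|\theta^{(k)}\|/\|\theta\|$ and $\|\delta^{(k)}\|/\|\delta\|$ lie in $[\kappa,1]$ for a constant $\kappa>0$. Taking them as the diagonals of $D$ and $D'$ gives
\begin{equation}\label{eq:factor}
\Omega=s\,\Theta S\Delta^T,\qquad
S\in\cS:=\{DBD' : D,D'\text{ diagonal},\ D(k,k),D'(k,k)\in[\kappa,1]\}.
\end{equation}
The set $\cS$ is compact and does not depend on $n$.

\section{Algorithms}

For $x\in\mathbb R^K$ with $x(1)\ne0$, let
\[
r(x)=\big(x(2),\dots,x(K)\big)/x(1),
\]
and let $f(x)$ be $r(x)$ with each entry truncated to $[-T_n,T_n]$, where $T_n=\log n$. If $x(1)=0$, set $f(x)=0$; any value with entries in $[-T_n,T_n]$ would do. D-SCORE has three steps.
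\begin{enumerate}
\item Compute the $n\times K$ matrices $\hat U$ and $\hat V$ of the $K$ leading left and right singular vectors of $A$.
\item Form the matrix $\hat R$ with rows $\hat R_i=\big(f(\hat U_i),f(\hat V_i)\big)$.
\item Let $M^*$ minimize $\|M-\hat R\|_F$ over matrices $M$ with at most $K$ distinct rows. Put two nodes in the same cluster when their rows of $M^*$ agree.
\end{enumerate}

For a fixed $q\ge1$, D-SCORE$_q$ is the same procedure with $f$ replaced by $f_q(x)=x/\|x\|_q$, where $f_q(0)=0$. The entries of $f_q$ lie in $[-1,1]$, so truncating them at $T_n$ has no effect.

\section{Main Results}

\subsection{Performance Guarantee for D-SCORE}

The argument has four steps. Proposition~\ref{prop:pop} describes the population singular vectors, and Proposition~\ref{prop:noise} bounds the noise. Proposition~\ref{prop:proj} is the projection step, and Proposition~\ref{prop:ratio} transfers it to the ratios. Theorem~\ref{thm:main} then follows from the optimality of $M^*$. The proofs are in Appendix~\ref{app:A}.

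We first recall the population ratio matrix. Let $\Omega=U\Lambda V^T$ be a compact singular value decomposition, with decreasing singular values. Let $\cO$ be the group of $K\times K$ orthogonal matrices of block form $\operatorname{diag}(\pm1,O')$. Choose $O_U,O_V\in\cO$ to minimize $\|\hat U-UO_U\|_F$ and $\|\hat V-VO_V\|_F$, and define
\begin{equation}\label{eq:R}
R_i=\Big(r\big((UO_U)_i\big),\ r\big((VO_V)_i\big)\Big).
\end{equation}
\citet{WLJ} define $R$ using elements of $\cO$ for which these two distances are $O(\varepsilon_n)$. Our analysis of the ratios uses only that the distances tend to zero, so it applies equally to any such choice.

\begin{Proposition}\label{prop:pop}
There is a constant $\gamma\in(0,1]$ such that $\sigma_K(\Omega)\ge\gamma s$ and, for every $O\in\cO$,
\[
UO=\Theta H\quad\text{with $H$ orthogonal and }\min_k|H(k,1)|\ge\gamma .
\]
The same holds for $V$ and $\Delta$. Moreover, $R$ is well defined, $R_i=R_j$ if $c_i=c_j$, and $\|R_i-R_j\|\ge2$ if $c_i\ne c_j$.
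\end{Proposition}

Probability enters only through the next statement.

\begin{Proposition}\label{prop:noise}
The event $\cE_n=\{\|A-\Omega\|\le60\sqrt{Z\log n}\}$ has probability at least $1-n^{-5}$.
\end{Proposition}

Now put $Q=\Theta^T\hat U$ and $Q'=\Delta^T\hat V$. Then $\Theta Q$ and $\Delta Q'$ are the projections of $\hat U$ and $\hat V$ onto the column spaces of $\Theta$ and $\Delta$.

\begin{Proposition}\label{prop:proj}
Uniformly on $\cE_n$,
\[
\|\hat U-\Theta Q\|_F\le C\varepsilon_n
\qquad\text{and}\qquad
\|\hat U-UO_U\|_F\to0 .
\]
The same holds for $\|\hat V-\Delta Q'\|_F$ and $\|\hat V-VO_V\|_F$, respectively.
\end{Proposition}

To read this row by row, let $a_i=\theta(i)/\|\theta^{(c_i)}\|$ and $b_i=\delta(i)/\|\delta^{(c_i)}\|$, so that $(\Theta X)_i=a_iX_{c_i}$ and $(\Delta X)_i=b_iX_{c_i}$ for any $K\times K$ matrix $X$. Define the projected ratio matrix $\tilde R$ and the deviation $d_i\ge0$ of node $i$ by
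\[
\tilde R_i=\big(f(Q_{c_i}),f(Q'_{c_i})\big),\qquad
d_i^2=\|\hat U_i/a_i-Q_{c_i}\|^2+\|\hat V_i/b_i-Q'_{c_i}\|^2 .
\]
The row $\tilde R_i$ depends only on $c_i$, so $\tilde R$ is a competitor in the $k$-means problem.

\begin{Proposition}\label{prop:ratio}
On $\cE_n$ we have $\sum_i d_i^2\le C\log(n)\,\err$. Furthermore, there is a constant $\eta>0$ such that, on $\cE_n$, every node $i$ satisfies
\begin{enumerate}
\item[(a)] $\|\tilde R_i-R_i\|\le\frac14$;
\item[(b)] $\|\hat R_i-\tilde R_i\|\le CT_nd_i$;
\item[(c)] $\|\hat R_i-R_i\|<\frac12$ if $d_i<\eta$.
\end{enumerate}
\end{Proposition}

\begin{Theorem}[Convergence of D-SCORE]\label{thm:main}
Under Assumptions~\ref{as:B} and~\ref{as:deg}, let $\cW=\{i:\|M^*_i-R_i\|\le\frac12\}$. Whenever
\begin{equation}\label{eq:hyp}
|\cV\setminus\cW|<\min(n_1,\dots,n_K),
\end{equation}
the clusters of D-SCORE can be numbered so that $\cW$ is exactly the set of correctly clustered nodes. For large $n$, with probability at least $1-n^{-5}$, both of the following hold:
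\begin{enumerate}
\item[(i)] $|\cV\setminus\cW|\le CT_n^2\log(n)\,\err$;
\item[(ii)] if \eqref{eq:hyp} holds, then $|\cV\setminus\cW|\le C\log(n)\,\err$.
\end{enumerate}
\end{Theorem}

Since $n^{-5}=o(n^{-4})$, the first assertion and part (i) contain Theorem~1 of \citet{WLJ}. That theorem assumes \eqref{eq:hyp}, so part (ii) improves its bound by the factor $T_n^2$.

Part (i) also shows that \eqref{eq:hyp} holds with high probability when $\log^3(n)\,\err=o(\min_k n_k)$. For example, if all entries of $\theta$ and $\delta$ are bounded below by a positive constant, then $\err=O(1)$ and each $n_k$ is of order $n$. The theorem then gives $O(\log n)$ errors, where the original bound gives $O(\log^3n)$.

\subsection{Performance Guarantee for D-SCORE$_q$}

For D-SCORE$_q$, define $R$ by \eqref{eq:R} with $f_q$ in place of $r$. Here $O_U$ and $O_V$ may also be any orthogonal matrices for which $\|\hat U-UO_U\|_F$ and $\|\hat V-VO_V\|_F$ tend to zero uniformly on $\cE_n$. The following is Theorem~2 of \citet{WLJ} without the factor $T_n^2$.

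\begin{Theorem}[Convergence of D-SCORE$_q$]\label{thm:q}
Under Assumptions~\ref{as:B} and~\ref{as:deg}, let $\cW=\{i:\|M^*_i-R_i\|\le1/(2\sqrt K)\}$. Whenever \eqref{eq:hyp} holds, D-SCORE$_q$ clusters the nodes of $\cW$ correctly. For large $n$, with probability at least $1-n^{-5}$,
\[
|\cV\setminus\cW|\le C\log(n)\,\err .
\]
\end{Theorem}

The proof is in Appendix~\ref{app:B}.

\section{Conclusion}

We have given a self-contained proof of the performance guarantees for D-SCORE and D-SCORE$_q$, with sharper bounds. The rate is set by the distance from the sample singular vectors to the span of the weighted community indicators. The leading singular vector only has to stay near its population counterpart, and compactness ensures this. The compactness step uses that $K$ and $B$ are fixed, as they are in the original theorem. A version with growing $K$ would need a quantitative substitute.

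\bigskip
\noindent\textbf{\Large Appendices}
\appendix

\section{Proof of Theorem~\ref{thm:main} (Convergence of D-SCORE)}\label{app:A}

We use two textbook facts \citep{HJ}.
\begin{itemize}
\item \emph{Weyl's inequality.} For matrices of the same size, $|\sigma_k(X)-\sigma_k(X')|\le\|X-X'\|$.
\item \emph{The Perron--Frobenius theorem.} The largest eigenvalue of a symmetric, entrywise nonnegative, irreducible matrix is simple and has an eigenvector with positive entries.
\end{itemize}
Transposing $A$ exchanges $(\theta,B,U,\hat U)$ with $(\delta,B^T,V,\hat V)$ and preserves the assumptions and $\cE_n$. Every statement proved for left singular vectors therefore also holds for right singular vectors. We write $N=A-\Omega$.

\subsection{Proof of Proposition~\ref{prop:pop}}

Call a unit vector $x$ \emph{leading} for $S\in\cS$ if $\|S^Tx\|=\|S\|$. Each $S\in\cS$ is invertible, and $SS^T$ is nonnegative with the same zero pattern as $BB^T$. By the Perron--Frobenius theorem,
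\begin{equation}\label{eq:PF}
\text{the leading vector of each $S\in\cS$ is unique up to sign and has no zero entry.}
\end{equation}
The pairs $(S,x)$ with $S\in\cS$ and $x$ leading for $S$ form a compact set. On this set the continuous functions $\sigma_K(S)$ and $\min_k|x(k)|$ are positive, so they are at least some $\gamma\in(0,1]$.

By \eqref{eq:factor}, $\Omega$ has the same nonzero singular values as $sS$ and the same column space as $\Theta$. Hence $\sigma_K(\Omega)\ge\gamma s$, and $UO=\Theta H$ with $H$ orthogonal. Also
\begin{equation}\label{eq:norm}
\|\Omega^Tu\|=s\,\|S^T\Theta^Tu\|\qquad\text{for all }u\in\mathbb R^n .
\end{equation}
The first column $u$ of $UO$ satisfies $\|\Omega^Tu\|=\|\Omega\|=s\|S\|$. So the first column $\Theta^Tu$ of $H$ is leading for $S$, and $|H(k,1)|\ge\gamma$ for all $k$.

Finally, $r((UO)_i)=r(a_iH_{c_i})=r(H_{c_i})$ depends only on $c_i$. For $k\ne l$ the rows $H_k$ and $H_l$ are orthonormal, so
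\[
\|r(H_k)-r(H_l)\|^2=\Big\|\frac{H_k}{H(k,1)}-\frac{H_l}{H(l,1)}\Big\|^2=\frac1{H(k,1)^2}+\frac1{H(l,1)^2}\ge2 .
\]
Adding the same bound for $V$ gives $\|R_i-R_j\|^2\ge4$ when $c_i\ne c_j$. \qed

\subsection{Proof of Proposition~\ref{prop:noise}}

Let $p=\lceil\log n\rceil$. By \eqref{eq:eps}, $p\le Z$. Regard each position $e=(i,j)$ as an edge of the complete bipartite graph between row and column indices. Then $\operatorname{tr}\,(NN^T)^p$ is the sum, over closed walks of length $2p$ starting at a row index, of the product of the entries $N(e)$ along the walk.

These entries are independent and centered, so a walk that uses some edge exactly once contributes zero in expectation. Any other walk has at most $p$ distinct edges. Since $|N(e)|\le1$ and $\mathbb E N(e)^2\le\Omega(e)$, its expected contribution is at most its \emph{weight}, defined as the product of $\Omega(e)$ over its distinct edges.

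Fix the set of steps at which a new edge is used. There are at most $4^p$ such sets, and the size $m$ of the set is at most $p$. Now build the walk step by step from one of the $n$ starting points. A step along a new edge multiplies the total weight by at most $Z$, because $Z$ bounds every row sum and column sum of $\Omega$. A step along an old edge has at most $p$ choices and leaves the weight of the walk unchanged. The total weight is thus at most $nZ^mp^{2p-m}\le n(Zp)^p$. Therefore
\[
\mathbb E\|N\|^{2p}\le\mathbb E\operatorname{tr}\,(NN^T)^p\le n(4Zp)^p .
\]
Using $p\le2\log n$ and $450>e^6$, Markov's inequality gives
\[
P\big(\|N\|^2>3600\,Z\log n\big)\le n\,450^{-p}\le n^{-5}. \tag*{\qedsymbol}
\]

\subsection{Proof of Proposition~\ref{prop:proj}}

On $\cE_n$ we have $\|N\|\le60\varepsilon_ns=o(s)$, so $\sigma_K(A)\ge\gamma s/2$ by Weyl's inequality. Write $A\hat V=\hat U\hat\Lambda$, where $\hat\Lambda$ is the diagonal matrix of the $K$ largest singular values of $A$. Since $(I-\Theta\Theta^T)\Omega=0$,
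\begin{equation}\label{eq:residual}
\hat U-\Theta Q=(I-\Theta\Theta^T)A\hat V\hat\Lambda^{-1}=(I-\Theta\Theta^T)N\hat V\hat\Lambda^{-1}.
\end{equation}
Hence $\|\hat U-\Theta Q\|_F\le\sqrt K\,\|N\|/\sigma_K(A)\le C\varepsilon_n$, which is the first claim.

Suppose the second claim fails. Then there are outcomes in $\cE_n$, for infinitely many $n$, along which $\|\hat U-UO_U\|_F$ stays above a positive constant. Write $U=\Theta Y$. By the proof of Proposition~\ref{prop:pop}, $Y$ is orthogonal and its first column is leading for $S$. As $\|Q\|\le1$, we may pass to a subsequence along which $(S,Y,Q)\to(S_*,Y_*,Q_*)$ with $S_*\in\cS$. Then $Y_*$ is orthogonal and its first column is leading for $S_*$.

The matrix $Q_*$ has the same two properties. Indeed,
\[
I-Q^TQ=(\hat U-\Theta Q)^T(\hat U-\Theta Q)\to0 .
\]
Also, if $\hat u$ is the first column of $\hat U$, then $\Theta^T\hat u$ is the first column of $Q$, and \eqref{eq:norm} gives
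\[
s\,\|S^T\Theta^T\hat u\|=\|\Omega^T\hat u\|\ge\|A\|-\|N\|\ge\|\Omega\|-2\|N\|=s\big(\|S\|-o(1)\big).
\]

By \eqref{eq:PF}, the first columns of $Y_*$ and $Q_*$ agree up to sign. Hence $O=Y_*^TQ_*$ belongs to $\cO$, and
\[
\|\hat U-UO_U\|_F\le\|\hat U-UO\|_F\le\|\hat U-\Theta Q\|_F+\|Q-YO\|_F\to0 .
\]
This is a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:ratio}}

Since $a_i\ge\theta_{\min}/\|\theta\|$ and $b_i\ge\delta_{\min}/\|\delta\|$, Proposition~\ref{prop:proj} gives
\[
\sum_id_i^2\le C\Big(\frac{\|\theta\|^2}{\theta_{\min}^2}+\frac{\|\delta\|^2}{\delta_{\min}^2}\Big)\frac{Z\log n}{\|\theta\|^2\|\delta\|^2}\le C\log(n)\,\err .
\]

Write $UO_U=\Theta H$, and let $\mathcal B_k$ be the closed ball of radius $\gamma/2$ about $H_k$. On this ball $|x(1)|\ge\gamma/2$ and $\|x\|\le2$, so $r$ and its derivative are bounded by constants. As $T_n\to\infty$, it follows that $f=r$ on $\mathcal B_k$ and that $f$ is $L$-Lipschitz there for a constant $L$. Put $\eta=\min\{\gamma/4,1/(8L)\}$. By Proposition~\ref{prop:proj}, for large $n$,
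\[
\|Q-H\|_F=\|\Theta^T(\hat U-UO_U)\|_F\le\eta .
\]
Thus $\|f(Q_k)-r(H_k)\|\le L\eta\le\frac18$ for every $k$. Together with the same bound for $V$, this proves (a).

If $d_i<\eta$, then $\hat U_i/a_i$ and $Q_{c_i}$ both lie in $\mathcal B_{c_i}$, and likewise for $V$. Since $f(\hat U_i)=f(\hat U_i/a_i)$ and $f(\hat V_i)=f(\hat V_i/b_i)$, we get $\|\hat R_i-\tilde R_i\|\le Ld_i\le\frac18$. This gives (b) for such nodes and, with (a), it gives (c).

If $d_i\ge\eta$, we use only that the entries of $f$ are at most $T_n$ in absolute value. Then $\|\hat R_i-\tilde R_i\|\le2\sqrt{2K}\,T_n\le(2\sqrt{2K}/\eta)\,T_nd_i$, which completes (b). \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Correct clustering.} Assume \eqref{eq:hyp}, and let $\rho_k$ be the common row of $R$ on community $k$. Each community meets $\cW$, so for each $k$ some row $m_k$ of $M^*$ has $\|m_k-\rho_k\|\le\frac12$. By Proposition~\ref{prop:pop}, $\|m_l-\rho_k\|\ge\frac32$ for $l\ne k$. Hence $m_1,\dots,m_K$ are distinct, and they are all the rows of $M^*$. Give the number $k$ to the cluster with center $m_k$. A node $i$ of community $k$ then lies in $\cW$ if and only if $M^*_i=m_k$, that is, if and only if it is correctly clustered.

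For the two bounds we work on $\cE_n$, which has the required probability by Proposition~\ref{prop:noise}.

\emph{Part (i).} Optimality gives $\|M^*-\hat R\|_F\le\|\tilde R-\hat R\|_F$. By Proposition~\ref{prop:ratio}(a), each $i\notin\cW$ has $\|M^*_i-\tilde R_i\|>\frac14$. The triangle inequality and Proposition~\ref{prop:ratio}(b) now give
\[
\tfrac1{16}|\cV\setminus\cW|\le\|M^*-\tilde R\|_F^2\le4\|\hat R-\tilde R\|_F^2\le CT_n^2\sum_id_i^2\le CT_n^2\log(n)\,\err .
\]

\emph{Part (ii).} Assume \eqref{eq:hyp}, and let $i\notin\cW$ belong to community $k$, so that $M^*_i=m_l$ with $l\ne k$. Replacing this one row by $m_k$ cannot lower the $k$-means objective. With $t=\|\hat R_i-R_i\|$, we obtain
\[
\tfrac32-t\le\|\hat R_i-m_l\|\le\|\hat R_i-m_k\|\le t+\tfrac12 .
\]
So $t\ge\frac12$, and Proposition~\ref{prop:ratio}(c) forces $d_i\ge\eta$. Hence
\[
|\cV\setminus\cW|\le\eta^{-2}\sum_id_i^2\le C\log(n)\,\err . \tag*{\qedsymbol}
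\]

\section{Proof of Theorem~\ref{thm:q} (Convergence of D-SCORE$_q$)}\label{app:B}

Replace $f_q$ by $g=\sqrt K f_q$. This multiplies $\hat R$, $R$ and $M^*$ by $\sqrt K$, leaves the clusters unchanged, and turns the radius defining $\cW$ into $\frac12$.

For any orthogonal $O_U$ we have $UO_U=\Theta H$ with $H$ orthogonal. Since $\|H_k\|_q\le\|H_k\|_1\le\sqrt K$, for $k\ne l$,
\[
\|g(H_k)-g(H_l)\|^2=K\big(\|H_k\|_q^{-2}+\|H_l\|_q^{-2}\big)\ge2 .
\]
The map $g$ is invariant under positive scaling. So the rows of $R$ are again constant on communities and at distance at least $2$ across communities.

Furthermore, $g$ is Lipschitz on $\{\frac12\le\|x\|\le2\}$, which contains every ball $\mathcal B_k$, and its entries are at most $\sqrt K$ in absolute value. Scale invariance, separation, the Lipschitz bound and the bound on the entries are all that the proofs of Proposition~\ref{prop:ratio} and Theorem~\ref{thm:main} use about $f$ and $r$. Those proofs therefore apply with $g$ in place of both maps and $\sqrt K$ in place of $T_n$. The first assertion and part (i) of Theorem~\ref{thm:main} then give Theorem~\ref{thm:q}. \qed

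\end{document}
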